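\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lop}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\jap}[1]{\langle #1\rangle}

\title{Convergent finite difference controls by the shape of the domain for the heat and wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet heat and wave equations with a given source, controlled only by the motion of the domain. We construct exact controls of their finite difference semi-discretizations which converge, at the rate $h^2$, to exact controls of the nonlinear continuous problem. The domains are smooth and of any dimension, their whole boundary may move, and the solutions are smooth with non-vanishing normal derivative. (i) For the heat equation we prove local exact controllability to such trajectories in any time, and convergence when the discrete target comes from a second order approximation of the trajectory. (ii) For the wave equation we prove convergence for solutions that extend slightly beyond the domain, over sufficiently long times, if the data are filtered or real analytic. For a positive stationary source, this covers the passage between states near the equilibria of any two isotopic domains. Conversely, if the source and the initial state are analytic, an unfiltered target that is reached with bounded states on all fine grids must be analytic.
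\end{abstract}

\section*{Introduction}

One can act on a heated plate or a loaded membrane by moving its edge. To compute a motion that produces a prescribed state, one replaces the equation by a numerical scheme and controls the scheme. This makes sense only if the resulting shapes can be chosen to converge to a solution of the original problem.

Controllability by the shape of the domain, together with its finite difference counterpart, was studied by Chenais and Zuazua \cite{CZ} for the Laplace equation and by Touboul \cite{T} for evolution equations. The data of the evolution problem are:
\begin{itemize}
\item the operator $\Lop=\partial_t^m-\Delta$, with $m=1$ (heat) or $m=2$ (waves);
\item a source $f$ and a time $T>0$;
\item an initial state and a target.
\end{itemize}
The unknown is a family of domains $\Omega(t)\subset\R^n$ for which the solution of
\[
\Lop y=f\ \text{ in }\Omega(t),\qquad y=0\ \text{ on }\partial\Omega(t)
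\]
reaches the target at time $T$. In \cite{T} the target is prescribed on a subdomain $\omega$. We prescribe the whole state.

The paper \cite{T} treats the linearized heat equation, the local problem for the wave equation, and the local problem for both semi-discrete equations on a rectangle with a fixed mesh size $h$. It leaves open the nonlinear problem for the heat equation, and it singles out the convergence of the discrete shapes as $h\to0$ as a main open question. There are three obstacles. The boundary nodes in \cite{T} move by less than $h/2$, so the only possible limit is the undeformed domain. The neighbourhoods given by the inverse function theorem depend on $h$, and differentiation with respect to the shape costs a derivative. Finally, the discrete wave equation has waves of zero group velocity, which ruin uniform controllability even with a linear boundary control \cite{IZ,Z1}.

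We keep the stencil of \cite{T} and let nodes enter and leave the mesh as the boundary passes them. We work with smooth domains whose whole boundary may move, and with smooth solutions whose normal derivative does not vanish. We call these \emph{regular trajectories}. Our results are the following.
\begin{itemize}
\item The heat equation is locally exactly controllable to every regular trajectory, in any time (Theorem \ref{th:heat}). Every regular trajectory is the limit, at the rate $h^2$ for shapes and states, of exact discrete controls. The discrete target is the endpoint of any prescribed second order approximation of a final piece of the trajectory (Theorem \ref{th:dheat}). No filtering is needed.
\item For the wave equation the same convergence holds along regular trajectories that extend as solutions to a distance $\rho$ from the domain, provided $T\ge T_*(n,\rho)$. The discrete data are obtained by an explicit filter, or by plain sampling if they are analytic with radius $\rho$ (Theorem \ref{th:dwave}). For a positive stationary source, this applies to large deformations joining neighbourhoods of two equilibria (Corollary \ref{cor:wave}).
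\item Both analyticity and some loss of time are forced. With analytic source and initial state, a sampled target that is reached with polynomially bounded states on all fine grids is analytic (Theorem \ref{th:nec}). Already in dimension one, convergent exact discrete controls may need strictly more time than continuous ones (Proposition \ref{prop:time}).
\end{itemize}

To our knowledge, the earlier convergence results for exact finite difference controls concern controls acting on a fixed domain. For the heat equation, see \cite{LZ,Z2}. For the one-dimensional wave equation, Micu \cite{Mi} and Lissy and Roven\c ta \cite{LR} obtained bounded exact boundary controls for filtered data. Work on the two-dimensional linear problem has been presented by Micu, Roven\c ta and Temereanc\u a \cite{MRT}. Lemma \ref{lem:dwave} is an estimate of this kind in every dimension, with a bound on the cost of the unfiltered frequencies. For the continuous Schr\"odinger equation, approximate control by deformation of the domain is proved in \cite{DJT}.

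We never differentiate with respect to the shape. We solve a linear problem on a larger set and take the zero set of the solution as the boundary. This idea underlies the method of images for moving boundaries \cite{Le} and the embedding method of Neittaanm\"aki and Tiba \cite{NT}. It applies to the scheme \emph{without any error}: each boundary node is put at the root of an interpolation polynomial (Lemma \ref{lem:root}). The linear problems are solved by cutting off plane waves and integrating sideways, as in Jones \cite{J}, Littman \cite{Li} and the flatness method \cite{MRR}.

Section \ref{sec:cont} deals with the continuous equations, and Section \ref{sec:disc} with their discretization.

\section{Exact controllability of the continuous equations}\label{sec:cont}

Let $n\ge1$. After scaling, all domains are compactly contained in the unit ball $B$. We write $\D=C_c^\infty(\R^n)$ and $\D_T=C_c^\infty([0,T]\times\R^n)$, and we assume $f\in\D_T$. The $C^l$ norm is $\|\cdot\|_l$, and we set $k=n+3$ and $\jap\xi=1+|\xi|$. All data are real, and we take real parts without mention.

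\begin{definition}
A \emph{motion} is a family $\Omega(t)\Subset B$, $0\le t\le T$, of images of a smooth bounded domain under a smooth family of diffeomorphisms. If $m=2$, the normal speed of the boundary must be less than $1$. We denote the lateral boundary by $\Sigma$, and the signed distance to $\partial\Omega(t)$, positive inside, by $d(t,x)$.

A \emph{regular trajectory} is a motion together with a function $y\in\D_T$ such that
\[
\Lop y=f\ \text{ on }\{d>0\},\qquad y=0\ \text{ and }\ \nabla y\ne0\ \text{ on }\Sigma .
\]
\end{definition}

The function $d$ is Lipschitz, and smooth near $\Sigma$. By the energy inequality, the restriction of $y$ to $\{d>0\}$ is determined by the motion and the initial state.

\begin{lemma}\label{lem:zero}
Consider a motion and a function $\bar y\in\D_T$ with $\bar y=0$ and $\nabla\bar y\neq0$ on $\Sigma$. There are $c_0,C_0>0$ with the following property. If $z\in C^\infty([0,T]\times\overline B)$ and $\|z\|_1\le c_0$, the zeros of $\bar y+z$ near $\Sigma$ form the lateral boundary of a new motion. On this boundary, $\nabla(\bar y+z)\ne0$ and $|d(t,x)|\le C_0\|z(t)\|_0$. The domain at time $t$ is unchanged if $z(t)=0$ on $\partial\Omega(t)$.
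\end{lemma}

\begin{proof}
On normal segments of a fixed small length, the derivative of $\bar y$ is bounded away from zero. For small $c_0$ the same holds for $\bar y+z$, which changes sign on each segment. By the implicit function theorem, its zeros form a smooth normal graph over $\Sigma$, of height at most $C_0\|z(t)\|_0$ and of $C^1$ norm $O(\|z\|_1)$. In particular the speed condition persists.
\end{proof}

\subsection{The heat equation}

\begin{lemma}\label{lem:heat}
Let $0<\tau\le1$ and let $g$ be a Schwartz function. There is a smooth solution $\N_\tau g$ of the homogeneous heat equation on $[0,\infty)\times\overline B$, equal to $e^{t\Delta}g$ for $t\le\tau/2$ and to $0$ for $t\ge\tau$, such that
\[
\|\N_\tau g\|_l\le C_l\,e^{C/\tau^2}\int\jap\xi^{2l}|\hat g(\xi)|\,d\xi\qquad(l\ge0).
\]
\end{lemma}

\begin{proof}
Take a Gevrey function $\chi$, equal to $1$ for $t\le\tau/2$ and to $0$ for $t\ge\tau$, with $|\chi^{(i)}|\le(C/\tau)^i\,i!^{3/2}$. Write $x=(x_1,x')$, and let $J$ denote double integration in $x_1$ from $0$. Set
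\begin{equation}\label{eq:block}
E_\xi=e^{i\xi'\cdot x'-|\xi|^2t}\Big[\chi\,e^{i\xi_1x_1}+\sum_{l\ge0}\big((\partial_t-\xi_1^2)^l\chi'\big)\,J^{l+1}e^{i\xi_1x_1}\Big].
\end{equation}
On $2B$ we have $|J^le^{i\xi_1x_1}|\le C^l/(2l)!$. By the binomial formula, the series is therefore bounded by
\[
\sum_{j\ge0}\frac{(C\xi_1^2)^j}{(2j)!}\ \sum_{i\ge1}\frac{(C/\tau)^i\,i!^{3/2}}{(2i)!}\le Ce^{C|\xi|}e^{C/\tau^2}.
\]
The differentiated series converge in the same way. Applying $\partial_t-\xi_1^2-\partial_{x_1}^2$ to the bracket gives a telescoping sum equal to zero, so $\Lop E_\xi=0$. Moreover
\begin{equation}\label{eq:blockbound}
|E_\xi|\le Ce^{C/\tau^2}e^{-\tau|\xi|^2/4}\qquad(t\ge\tau/2,\ x\in2B).
\end{equation}
Put $\N_\tau g=(2\pi)^{-n}\int\hat g(\xi)E_\xi\,d\xi$. The estimate is immediate for $t\le\tau/2$. For $t\ge\tau/2$ it follows from \eqref{eq:blockbound} and interior parabolic estimates.
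\end{proof}

\begin{theorem}\label{th:heat}
Let $(\Omega_{\rm ref}(\cdot),\bar y)$ be a regular trajectory of the heat equation on $[0,T]$, and let $0<T'<T$. There is $\delta>0$ such that, for every $g\in C_c^\infty(B)$ with $\|g\|_k<\delta$, some regular trajectory $(\Omega(\cdot),y)$ satisfies
\[
y(0)=\bar y(0)+g\ \text{ in }\Omega(0),\qquad \Omega(t)=\Omega_{\rm ref}(t)\ \text{ and }\ y(t)=\bar y(t)\quad\text{for }t\ge T'.
\]
The boundary of $\Omega(0)$ is the zero set of $\bar y(0)+g$ near $\partial\Omega_{\rm ref}(0)$. In particular, $\Omega(0)=\Omega_{\rm ref}(0)$ if $g$ vanishes on $\partial\Omega_{\rm ref}(0)$.
\end{theorem}

\begin{proof}
The difficulty is that $\bar y$ need not extend as a solution beyond its domain. We correct it in an outer layer whose width shrinks to zero at time $T'$, and we keep the new boundary inside this layer.

We may assume $T'\le1$. Let $d$ refer to the reference motion. Fix a smooth function $\zeta$ equal to $1$ on $[-1,\infty)$ and to $0$ on $(-\infty,-2]$. For $t<T'$ and small $\eps$, put
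\[
w(t)=e^{-1/(T'-t)^2},\qquad F=(f-\Lop\bar y)\,\zeta\big(d/(\eps w)\big),
\]
and put $F=0$ for $t\ge T'$. Since $f-\Lop\bar y$ vanishes on $\{d\ge0\}$, each of its derivatives is $O(|d|^M)$ for every $M$. Hence $|\partial^\alpha F(t,x)|\le C_{\alpha,M}(\eps w(t))^M$ for all $\alpha,M$.

We treat this source by splitting time, as in \cite{LTT}. Let $\tau_j=2^{-j}T'$. A dyadic partition of unity gives $F=\sum_{j\ge0}F_j$, with $F_j$ supported where $\tau_j/2\le T'-t\le2\tau_j$. Solve $\Lop z_j=F_j$ on $\R^n$ with $z_j(0)=0$, up to the time $T'-\tau_j/2$. Then continue $z_j$ on $\overline B$ by means of $\N_{\tau_j/4}$. The result is smooth, is supported where $\tau_j/4\le T'-t\le2\tau_j$, and satisfies
\[
\|z_j\|_l\le C_{l,M}\,\eps^M\exp\big((C-M/4)\tau_j^{-2}\big).
\]
On its support, $w\ge\exp(-16\tau_j^{-2})$. Since $M$ is arbitrary, $z=\sum z_j$ satisfies $|\partial^\alpha z(t,x)|\le C_{\alpha,M}(\eps w(t))^M$. Extended by zero for $t\ge T'$, it is smooth and solves $\Lop z=F$, $z(0)=0$.

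Let $\tilde z=z+\N_{T'/2}\,g$. Choosing first $\eps$ and then $\delta$ small, we get $\|\tilde z\|_1\le c_0$, and $C_0\|\tilde z(t)\|_0<\eps w(t)$ for $t<T'$. Lemma \ref{lem:zero} gives a motion on whose boundary $y=\bar y+\tilde z$ vanishes. For $t<T'$ it lies in $\{d>-\eps w\}$, where $\Lop y=f$. For $t\ge T'$ it is the reference motion. Finally, we cut $\tilde z$ off near $\partial B$ so that $y\in\D_T$.
\end{proof}

\subsection{The wave equation}

Local exact controllability of the wave equation is stated in \cite{T}. We do not rely on that statement, since we need smooth controls with the following additional property.

\begin{definition}
Let $Y^0,Y^T\in\D^2$ and $\rho>0$. A regular trajectory \emph{joins $Y^0$ to $Y^T$ with margin $\rho$} if the set $\{d>-\rho\}$ lies in $[0,T]\times B$ and, on this set,
\[
\Lop y=f,\qquad (y,\partial_ty)(0)=Y^0,\qquad (y,\partial_ty)(T)=Y^T.
\]
\end{definition}

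\begin{lemma}\label{lem:wave}
Let $T\ge T_1>2$, let $F\in\D_T$ be supported in $[0,T]\times B$, and let $G^0,G^T\in C_c^\infty(B)^2$. There is a smooth solution of $\Lop z=F$ on $[0,T]\times\overline B$ with Cauchy data $G^0$ at $0$ and $G^T$ at $T$, such that
\[
\|z\|_1\le C(n,T_1)\big(\|F\|_k+\|G^0\|_k+\|G^T\|_k\big).
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(1-T_1,T_1-1)$ equal to $1$ near $[-1,1]$. For $\xi=|\xi|\theta\ne0$, let $A_0(s)=\chi(s)e^{i|\xi|s}$ and $A_1(s)=\chi(s)(e^{i|\xi|s}-1)/(i|\xi|)$. The free waves
\[
\tfrac12\big[A_j(x\cdot\theta+t)+(-1)^jA_j(x\cdot\theta-t)\big],\qquad j=0,1,
\]
have Cauchy data $(e^{i\xi\cdot x},0)$ and $(0,e^{i\xi\cdot x})$ on $B$, and vanish on $B$ for $|t|\ge T_1$. By superposition, any pair $G$ of Schwartz functions is the Cauchy datum on $B$ of a smooth free wave $\N G$ that vanishes on $B$ for $|t|\ge T_1$, with $\|\N G\|_1\le C\int\jap\xi|\hat G|$. This takes care of $G^0$ and $G^T$.

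Split $F$ by a partition of unity into pieces supported in intervals $[a,b]\subset[0,T]$, of length between $T_1$ and $3T_1$ and with bounded overlap. For one piece, let $v$ be the solution on $\R^n$ with zero data at $a$. Then $v-\N\big((v,\partial_tv)(b)\big)(\cdot-b)$ has zero Cauchy data on $B$ at both $a$ and $b$. By the equation, its extension by zero to $[0,T]\times\overline B$ is smooth. We add up these functions.
\end{proof}

If $f$ does not depend on $t$, we call \emph{equilibrium} of $\Omega$ any $\psi\in\D$ with $-\Delta\psi=f$ in $\Omega$ and $\psi=0$ on $\partial\Omega$.

\begin{theorem}\label{th:wave}
Let $G^0,G^T$ denote elements of $C_c^\infty(B)^2$ with $C^k$ norm less than $\delta$.
\begin{enumerate}
\item Given a regular trajectory $\bar y$ on $[0,T]$ with $T>2$, there are $\rho,\delta>0$ such that $(\bar y,\partial_t\bar y)(0)+G^0$ can always be joined to $(\bar y,\partial_t\bar y)(T)+G^T$ with margin $\rho$.
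\item Let $f$ be independent of $t$ and positive on $B$. Let $\Omega_s\Subset B$, $0\le s\le1$, be a smooth isotopy of smooth domains, and let $\psi_0,\psi_1$ be equilibria of $\Omega_0,\Omega_1$. There are $\rho,\delta,T_0>0$ such that, for every $T\ge T_0$, the state $(\psi_0,0)+G^0$ can always be joined to $(\psi_1,0)+G^T$ in time $T$ with margin $\rho$.
\end{enumerate}
In both cases the initial and final domains are bounded by the zeros of the prescribed positions near the reference boundaries.
\end{theorem}

\begin{proof}
1. With $\zeta$ as before, $F=(f-\Lop\bar y)\zeta(d/\eps)$ satisfies $\|F\|_k\le C\eps^2$. Lemma \ref{lem:wave} gives $z$ with $\|z\|_1\le C(\eps^2+\delta)$. Choose $\eps$ and then $\delta$ so that this is less than $\min(c_0,\eps/(4C_0))$. The boundary given by Lemma \ref{lem:zero} lies in $\{|d|\le\eps/4\}$, while $\Lop(\bar y+z)=f$ on $\{d>-\eps\}$. After cutting $z$ off near $\partial B$, we obtain the margin $\rho=\eps/2$.

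2. We may assume that $\Omega_s$ is constant near $s=0$ and near $s=1$. By elliptic regularity, $\psi_0$ and $\psi_1$ belong to a smooth family of equilibria $\psi_s$, also constant near the ends. By Hopf's lemma, $\nabla\psi_s\ne0$ on $\partial\Omega_s$. Repeat the first argument with the motion $\Omega_{t/T}$ and $\bar y(t)=\psi_{t/T}$. The constants of Lemmas \ref{lem:zero} and \ref{lem:wave} are uniform for large $T$. Since $f-\Lop\bar y=(f+\Delta\psi_s)-T^{-2}\partial_s^2\psi_s$, we now have $\|F\|_k\le C(\eps^2+\eps^{-k}T^{-2})$. We choose $\eps$ first, and then $\delta$ and $T_0$.
\end{proof}

\section{Control of the semi-discrete equations and convergence of the shapes}\label{sec:disc}

Let $\mathcal G_h$ be any translate of $h\Z^n$. Let $\Delta_h$ be the usual $(2n+1)$-point Laplacian, and $\Lop_h=\partial_t^m-\Delta_h$. The symbol of $-\Delta_h$ is
\[
\kappa^2=\sum_j\kappa_j^2,\qquad \kappa_j=\frac2h\Big|\sin\frac{h\xi_j}2\Big|.
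\]
On $\mathcal B_h=[-\pi/h,\pi/h]^n$ we have $2|\xi|/\pi\le\kappa\le|\xi|$. A grid function $g$ supported in $B$ can be written
\begin{equation}\label{eq:dft}
g(x)=\int_{\mathcal B_h}a(\xi)e^{i\xi\cdot x}d\xi,\qquad |a|\le C\max|g|.
\end{equation}
Throughout, $h$ is small, and constants depend neither on $h$ nor on the position of the grid.

\begin{definition}
A \emph{mesh} consists of a finite set $D\subset\mathcal G_h$ and a direction $e_q$ for each $q\in\partial D$. Here $\partial D$ is the set of nodes outside $D$ with a neighbour in $D$, and $e_q$ is a signed coordinate vector such that $q+he_q$ and $q+2he_q$ lie in $D$. The controls are the displacements $\lambda_q\in[-\frac13,\Lambda]$, where $\Lambda=\sqrt n+1$. They place the \emph{boundary nodes} at $b_q=q-h\lambda_qe_q$.
\end{definition}

The Dirichlet condition at $b_q$ is imposed by extrapolation along $e_q$. We use either the quadratic or the linear closure:
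\begin{align}
u(q)&=\frac{2\lambda_q}{1+\lambda_q}\,u(q+he_q)-\frac{\lambda_q}{2+\lambda_q}\,u(q+2he_q),\label{eq:quad}\\
u(q)&=\frac{\lambda_q}{1+\lambda_q}\,u(q+he_q).\label{eq:lin}
\end{align}
These formulas go back to \cite{SW} and \cite{Co}. With $u_i=u(q+ihe_q)$, formula \eqref{eq:quad} gives
\[
2u_1-u_0-u_2=\frac{2u_1}{1+\lambda_q}-\frac{2u_2}{2+\lambda_q}.
\]
Along a flat side it therefore produces exactly the perturbed operator of \cite{T}.

\begin{definition}
A \emph{discrete motion} consists of finitely many consecutive intervals $I_j=[t_{j-1},t_j]$, meshes $D_j$ with $D_{j+1}\subset D_j\cup\partial D_j$, and smooth displacements $\lambda_q(t)$ for $t\in I_j$ and $q\in\partial D_j$. A \emph{solution} with source $f_h$ satisfies, on each $I_j$, the equation $\Lop_hu=f_h$ on $D_j$ and the closure on $\partial D_j$. It also satisfies the \emph{transmission condition}: at time $t_j$, the values on $D_{j+1}$ of $u$, and of $\partial_tu$ if $m=2$, are their limits from the left.
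\end{definition}

This is a finite succession of linear differential systems with smooth coefficients. Each initial state therefore gives exactly one solution.

To a motion we attach the meshes $D(s)=\{p\in\mathcal G_h:\ d(s,p)>h\}$, with $e_q$ chosen to maximize $d(s,q+he_q)$. For $q\in\partial D(s)$,
\begin{equation}\label{eq:mesh}
0<d(s,q)\le h,\qquad e_q\cdot\nabla d(s,q)\ge n^{-1/2}-O(h).
\end{equation}
Hence $d(s,q+2he_q)>d(s,q+he_q)>h$, and $D(s)$ is indeed a mesh. We call a sequence $D_j=D(s_j)$, $s_j\in I_j$, \emph{adapted} if its first and last terms are the meshes of the initial and final domains, and
\begin{equation}\label{eq:adapted}
|d(t,\cdot)-d(s_j,\cdot)|\le\frac h{5\sqrt n}\qquad(t\in I_j).
\end{equation}
Intervals whose length is a small multiple of $h$ achieve this. The inclusion $D_{j+1}\subset D_j\cup\partial D_j$ is then automatic. Indeed, a node of $D_{j+1}\setminus D_j$ has $d(s_j,\cdot)>h-2h/(5\sqrt n)$, and one step on the grid increases this value by at least $h/\sqrt n-O(h^2)$.

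\begin{definition}
A \emph{second order discretization} of a regular trajectory consists, for each small $h$, of a discrete motion on adapted meshes and a solution $u_h$ such that, for $t\in I_j$,
\[
\operatorname{dist}\big(b_q(t),\partial\Omega(t)\big)\le Ch^2\quad(q\in\partial D_j),\qquad |u_h-y|\le Ch^2\quad\text{on }D_j\cup\partial D_j.
\]
\end{definition}

The next lemma removes the nonlinearity of the discrete control problem.

\begin{lemma}\label{lem:root}
Consider a regular trajectory and adapted meshes. Let $U_h$ be defined on each $I_j\times(D_j\cup\partial D_j)$ and smooth in $t$. Assume that it satisfies $\Lop_hU_h=f_h$ on $D_j$, the transmission condition, and $|U_h-y|\le Ch^2$. Then, for either closure and small $h$, there are unique displacements for which $U_h$ is a solution. They define a second order discretization, and $\lambda_q(t)$ is determined by $U_h(t)$.
\end{lemma}

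\begin{proof}
Fix $t\in I_j$ and $q\in\partial D_j$. Let $P(s)$ be the polynomial that interpolates $U_h(t,q+she_q)$ at $s=0,1,2$ for \eqref{eq:quad}, or at $s=0,1$ for \eqref{eq:lin}. The closure is equivalent to $P(-\lambda_q)=0$.

Near $\Sigma$ we have $y=\alpha d$, with $\alpha$ smooth and bounded away from zero. By Taylor's formula,
\[
P(s)=\alpha(t,q)\big[d(t,q)+sh\,e_q\cdot\nabla d(t,q)\big]+O(h^2)\qquad\text{in }C^1([-\Lambda,\Lambda]).
\]
By \eqref{eq:mesh} and \eqref{eq:adapted}, $P$ is strictly monotone on this interval and has a simple root $-\lambda_q$, with
\[
\lambda_q=\frac{d(t,q)}{h\,e_q\cdot\nabla d(t,q)}+O(h)\in\Big[-\frac15-O(h),\ \sqrt n+\frac15+O(h)\Big].
\]
This root is admissible and smooth in $t$. Finally, $d(t,b_q)=d(t,q)-h\lambda_q\,e_q\cdot\nabla d(t,q)+O(h^2)=O(h^2)$.
\end{proof}

\subsection{Semi-discrete heat equation}

In this subsection $f_h$ is the restriction of $f$ to the grid.

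\medskip\noindent\textbf{(i). Discrete reference trajectories}

Every regular trajectory has a second order discretization, for either closure. Indeed, the bounded solution of
\begin{equation}\label{eq:lattice}
\Lop_hU_h=\Lop y\ \text{ on }\mathcal G_h,\qquad U_h(0)=y(0)+O(h^2)
\end{equation}
satisfies $U_h=y+O(h^2)$, because $e^{t\Delta_h}$ is a contraction in the maximum norm. Since $D_j\subset\Omega(t)$ for $t\in I_j$, Lemma \ref{lem:root} applies. For the linear closure, any accurate placement of the boundary nodes will do.

\begin{proposition}\label{prop:stable}
Consider a regular trajectory, and a discrete motion on adapted meshes whose boundary nodes stay within $\eta$ of $\partial\Omega(t)$. With the closure \eqref{eq:lin}, every solution satisfies $|u_h-y|\le C(h^2+\eta+\eps_0)$, where $\eps_0$ is the maximum initial error.
\end{proposition}

\begin{proof}
Let $M$ be the maximum of $|u_h-y|$ over all the sets $I_j\times D_j$. We have $|\lambda_q/(1+\lambda_q)|\le\theta:=\Lambda/(1+\Lambda)<1$, and $y$ satisfies \eqref{eq:lin} up to $O(h^2+\eta)$. The error on $\partial D_j$ is thus at most $M'=\theta M+C(h^2+\eta)$. The maximum principle, applied on successive intervals, gives $M\le\max(\eps_0,M')+CTh^2$, and the claim follows.
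\end{proof}

In particular, for a fixed domain and the linear closure, freezing the boundary nodes on $\partial\Omega$ and sampling the initial state gives a second order discretization.

\medskip\noindent\textbf{(ii). A uniform linear control}

\begin{lemma}\label{lem:dheat}
Let $0<\tau\le1$, and let $g$ be a grid function supported in $B$. There is a solution of $\Lop_hZ=0$ on $\mathcal G_h$, smooth in $t$, with $Z(0)=g$, $Z=0$ for $t\ge\tau$, and $|Z|\le C_\tau\max|g|$ in $B$.
\end{lemma}

\begin{proof}
Let $x_*\in(-h,0]$ be a grid value of $x_1$. Let $J_h$ be the right inverse of the second difference in $x_1$ whose values vanish at $x_*$ and $x_*+h$. Its kernel is nonnegative. By induction on $l\ge1$, for $j\ge0$,
\[
(J_h^l1)(x_*+jh)=h^{2l}\binom{j+l-1}{2l}\le\frac{(2jh)^{2l}}{(2l)!},
\]
and the left side vanishes for $l\ge j$. The formula on the other side of $x_*$ is symmetric.

In \eqref{eq:block}, replace $|\xi|^2$, $\xi_1^2$ and $J$ by $\kappa^2$, $\kappa_1^2$ and $J_h$. The sum is now finite at each node, $\Lop_hE_\xi=0$, and \eqref{eq:blockbound} holds with $\kappa$ in place of $|\xi|$. With $a$ as in \eqref{eq:dft}, put $Z=\int_{\mathcal B_h}aE_\xi\,d\xi$. For $t\le\tau/2$ we have $Z=e^{t\Delta_h}g$, which is bounded by $\max|g|$. For $t\ge\tau/2$ we integrate \eqref{eq:blockbound}, using $\kappa\ge2|\xi|/\pi$.
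\end{proof}

\noindent\textbf{(iii). Convergence result}

\begin{theorem}\label{th:dheat}
Let $(\Omega(\cdot),y)$ be a regular trajectory of the heat equation on $[0,T]$, let $0<T'<T$, and fix either closure. Let $\bar u_h$ be any second order discretization of the trajectory on $[T',T]$, and let $u_h^0=y(0)+O(h^2)$ on $D(0)$. Then the trajectory has a second order discretization $u_h$ on $[0,T]$ such that
\[
u_h(0)=u_h^0\ \text{ on }D(0),\qquad u_h(T)=\bar u_h(T),
\]
and whose boundary nodes at time $T$ are those of $\bar u_h$.
\end{theorem}

\begin{proof}
On $[0,T']$, take adapted meshes and define $U_h$ by \eqref{eq:lattice}, with initial value $u_h^0$ on $D(0)$ and $y(0)$ elsewhere. Let $g=U_h(T')-\bar u_h(T')$ on $D(T')$, and $g=0$ elsewhere. Then $g=O(h^2)$.

On $[T',T]$, use the meshes of $\bar u_h$ and put $U_h=\bar u_h+Z(\cdot-T')$, with $Z$ given by Lemma \ref{lem:dheat} for $\tau=\min(1,T-T')$. The function $U_h$ satisfies the hypotheses of Lemma \ref{lem:root}. It equals $\bar u_h$ at time $T$ on $D(T)\cup\partial D(T)$, so the final displacements agree as well.
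\end{proof}

Apply this to the controls of Theorem \ref{th:heat}, with $\bar u_h$ a fixed second order discretization of the reference trajectory. The samples of every initial state in a neighbourhood \emph{independent of $h$} are then steered exactly to $\bar u_h(T)$ for all small $h$. The discrete shapes converge at the rate $h^2$ to an exact control of the continuous equation.

\subsection{Semi-discrete wave equation}

\subsubsection{Convergence of exact controls}

\noindent\textbf{(i). The filter}

Let $A=1/(3\sqrt n\,h)$ and $N=\lceil1/h\rceil$. Let $\varpi_h$ be the indicator function of $[-2A,2A]$, convolved $N$ times with the uniform probability on $[-A/N,A/N]$. We denote by $\Pi_h$ the Fourier multiplier on $\R^n$ with symbol $\pi_h(\xi)=\prod_j\varpi_h(\xi_j)$. This symbol lies in $[0,1]$, equals $1$ for $|\xi|\le A$, and vanishes for $|\xi|>1/h$.

We say that $g$ is \emph{$\rho$-analytic} on a set if $|\partial_x^\alpha g|\le M|\alpha|!\,\rho^{-|\alpha|}$ there, for some $M$ and all $\alpha$. If $g$ depends on time, $M$ must be independent of $t$.

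\begin{lemma}\label{lem:filter}
There is $c=c(n,\rho)>0$ such that, if $g\in\D$ is $\rho$-analytic on the ball $B(x,\rho/2)$, then
\[
|g(x)-\Pi_hg(x)|\le C(M+\|g\|_{L^1})\,e^{-c/h}.
\]
\end{lemma}

\begin{proof}
Take an Ehrenpreis cutoff $\chi_l$ supported in $B(x,\rho/2)$ and equal to $1$ on $B(x,\rho/4)$, with $|\partial^\alpha\chi_l|\le(Cl/\rho)^{|\alpha|}$ for $|\alpha|\le l$ \cite[Theorem 1.4.2]{H}. Leibniz' formula gives $|\widehat{\chi_lg}(\xi)|\le CM\big(C_1l/(\rho|\xi|)\big)^l$. For $l=\lfloor\rho A/(eC_1)\rfloor$ we deduce $|(1-\Pi_h)(\chi_lg)|\le CMA^ne^{-l}$.

The kernel of $\Pi_h$ at the point $z$ is
\[
\prod_j\frac{\sin 2Az_j}{\pi z_j}\Big(\frac{\sin(Az_j/N)}{Az_j/N}\Big)^N.
\]
Since $A/N\ge1/(6\sqrt n)$, it is bounded by $A^n\theta^N$ for $|z|\ge\rho/4$, with $\theta=\theta(n,\rho)<1$. This handles $(1-\chi_l)g$.
\end{proof}

\noindent\textbf{(ii). A uniform linear control}

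\begin{lemma}\label{lem:dwave}
There is $K=K(n)$ such that the following holds for $T\ge K$. Let $a_0,a_1$ be bounded measurable functions on $\mathcal B_h$. There is a solution of $\Lop_hZ=0$ on $[0,T]\times\mathcal G_h$, smooth in $t$, with
\[
\partial_t^jZ(0,x)=\int_{\mathcal B_h}a_j(\xi)e^{i\xi\cdot x}d\xi,\qquad\partial_t^jZ(T,x)=0\qquad(j=0,1),
\]
and such that, on $[0,T]\times(\mathcal G_h\cap B)$,
\[
|Z|\le C_T\int_{\mathcal B_h}w(\xi)\jap\xi\big(|a_0|+|a_1|\big)\,d\xi,\qquad
w(\xi)=\begin{cases}1&\text{if }|\xi|\le1/h,\\ e^{K/(h\sqrt T)}&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
We treat one wave $p(t)e^{i\xi\cdot x}$, with $p''+\kappa^2p=0$ and $|p(0)|+|p'(0)|\le1$. The construction is measurable in $\xi$, and the lemma follows by integration. Order the coordinates so that $\kappa_1$ is the largest of the $\kappa_j$. Then
\[
\mu:=\kappa^2-\kappa_1^2\le(1-1/n)\kappa^2.
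\]

\emph{Step 1: the cutoff.} Let $N_1=\max(1,\lceil\kappa\rceil)$ and $N_2=\lceil2/h\rceil\le3/h$. Fix $\beta_0\in C_c^\infty(0,T/4)$ with integral $1$. For $\nu=1,2$, convolve it $N_\nu$ times with the uniform probability on $[0,T/(4N_\nu)]$, and call the final result $\beta$. Then $\beta\in C_c^\infty(0,T)$ and
\begin{equation}\label{eq:beta}
|\beta^{(i+l)}|\le\|\beta_0\|_l\,(8N_\nu/T)^i\qquad(0\le i\le N_\nu).
\end{equation}
With $\chi(t)=\int_t^T\beta$, we have $\Lop_h(\chi pe^{i\xi\cdot x})=\phi(t)e^{i\xi\cdot x}$, where $\phi=-\beta'p-2\beta p'$.

Put $\kappa_*=\kappa$ if $\kappa\ge1$, and $\kappa_*=0$ otherwise. In both cases $p=\sum_\pm e^{\pm i\kappa_*t}p_\pm$, where $p_\pm$ and all their derivatives are bounded by $1+T$ on $[0,T]$. Accordingly $\phi=\sum_\pm e^{\pm i\kappa_*t}\phi_\pm$. Leibniz' formula, \eqref{eq:beta} and the inequality $(1+8N_\nu/T)^{N_\nu}\le e^{T/8}(8N_\nu/T)^{N_\nu}$ give
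\begin{equation}\label{eq:phi}
|\hat\phi_\pm(\sigma)|\le C_T\jap\xi\jap\sigma^{-2}\mathcal M(\sigma),\qquad
\mathcal M(\sigma)=\min_{\nu=1,2}\ \min\Big(1,\frac{8N_\nu}{T|\sigma|}\Big)^{N_\nu}.
\end{equation}

\emph{Step 2: sideways integration.} Let $x_*$ be as in Lemma \ref{lem:dheat}, and let $\Delta_h^{(1)}$ be the second difference in $x_1$. Define $S(x_1,\tau)$ by
\[
(\Delta_h^{(1)}+\tau^2-\mu)S=e^{i\xi_1x_1},\qquad S(x_*,\tau)=S(x_*+h,\tau)=0.
\]
At each node $S$ is a polynomial in $\tau$, so $S(x_1,-i\partial_t)$ does not enlarge supports in time. Consequently
\[
E=\chi\,p\,e^{i\xi\cdot x}+e^{i\xi'\cdot x'}S(x_1,-i\partial_t)\phi
\]
solves $\Lop_hE=0$, equals $pe^{i\xi\cdot x}$ near $t=0$, and vanishes near $t=T$. By \eqref{eq:phi}, it remains to prove that
\begin{equation}\label{eq:goal}
|S(x_1,\tau)|\,\mathcal M(\sigma)\le e^2w(\xi)\qquad\text{for }|x_1|\le1,\quad\tau=\pm\kappa_*+\sigma,\quad\sigma\in\R.
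\end{equation}

Let $\mathsf U_l$ be the Chebyshev polynomials of the second kind, and $X=1-h^2(\tau^2-\mu)/2$. Solving the recurrence gives
\[
S(x_*+jh,\tau)=h^2\sum_{l=1}^{j-1}\mathsf U_{j-1-l}(X)\,e^{i\xi_1(x_*+lh)}\qquad(j\ge1),
\]
and a symmetric formula on the other side. Let $\gamma$ be the distance from $\tau^2$ to $[\mu,\mu+4/h^2]$. Then $|X|\le1+h^2\gamma/2$, whence
\[
|\mathsf U_l(X)|\le(l+1)\,e^{2l\operatorname{arsinh}(h\sqrt\gamma/2)}\le(l+1)(1+h\sqrt\gamma)^{2l}.
\]
Since $(j-1)h\le1$ at the nodes considered, we obtain
\begin{equation}\label{eq:S}
|S(x_1,\tau)|\le(1+h\sqrt\gamma)^{2/h}\qquad(|x_1|\le1).
\end{equation}

\emph{Step 3: arbitrary frequencies.} Since $\kappa^2\in[\mu,\mu+4/h^2]$, we have $\gamma\le|\tau^2-\kappa^2|\le\sigma^2+2\kappa|\sigma|+1$. Put $s=h|\sigma|$ and $r(s)=(s^2+4\sqrt n\,s)^{1/2}$. As $h\kappa\le2\sqrt n$, we get $h\sqrt\gamma\le h+r(s)$, and so
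\begin{equation}\label{eq:SM}
|S|\,\mathcal M\le e^2\Big[(1+r(s))\min\Big(1,\frac{24}{Ts}\Big)\Big]^{N_2}.
\end{equation}
The function $1+r(s)$ increases and $(1+r(s))/s$ decreases, so the bracket is largest at $s=24/T$. Hence $|S|\mathcal M\le e^2\exp(3r(24/T)/h)\le e^2\exp(K/(h\sqrt T))$ if $K$ is large enough.

\emph{Step 4: frequencies $|\xi|\le1/h$.} If $\gamma=0$, then $|S|\le1$. If $\tau^2>\mu+4/h^2$, then $s>1$, because $\kappa\le1/h$. The bracket in \eqref{eq:SM} is then at most $24(1+r(1))/T$, which is at most $1$ for large $K$.

There remains the case $\tau^2<\mu$, where \eqref{eq:S} gives $|S|\le e^{2\kappa}$. This suffices if $\kappa<1$. If $\kappa\ge1$, the choice of the direction $x_1$ ensures that $|\sigma|\ge\kappa-\sqrt\mu\ge\kappa/(2n)$. Since $\kappa\le N_1\le2\kappa$, we find $\mathcal M\le(32n/T)^{N_1}\le e^{-2\kappa}$ for $T\ge32e^2n$. This proves \eqref{eq:goal}.
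\end{proof}

By reversing time, we may also prescribe the data at $T$ and start from rest.

\medskip\noindent\textbf{(iii). Convergence result}

\begin{theorem}\label{th:dwave}
For every $\rho>0$ there is $T_*=T_*(n,\rho)$ with the following property. Let $T\ge T_*$, and let a regular trajectory of the wave equation join $Y^0$ to $Y^T$ with margin $\rho$. Let $f_h,Y_h^0,Y_h^T$ be the restrictions to the grid of $\Pi_hf,\Pi_hY^0,\Pi_hY^T$. Then, for either closure, the trajectory has a second order discretization with source $f_h$ such that
\[
(u_h,\partial_tu_h)(0)=Y_h^0\ \text{ on }D(0),\qquad(u_h,\partial_tu_h)(T)=Y_h^T\ \text{ on }D(T).
\]
The filter may be omitted for any of the data that are $\rho$-analytic where $d>-\rho$.
\end{theorem}

\begin{proof}
Take $T_*=\max(K,4K^2/c^2)$, with $c$ from Lemma \ref{lem:filter}. We correct two errors in turn. The first is $O(h^2)$ and has only low frequencies. The second has all frequencies but is exponentially small.

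\emph{Step 1.} Let $V$ solve $\Lop_hV=\Pi_h\Lop y$ for $x\in\R^n$, with Cauchy data $\Pi_h(y,\partial_ty)(0)$. Then $W=V-\Pi_hy$ starts from rest and satisfies
\[
\partial_t^2\hat W+\kappa^2\hat W=\pi_h\,(|\xi|^2-\kappa^2)\,\hat y,\qquad0\le|\xi|^2-\kappa^2\le h^2|\xi|^4.
\]
Thus $\hat W$ and $\partial_t\hat W$ are supported in $\{|\xi|\le1/h\}$ and bounded by $Ch^2\jap\xi^{-n-2}$. Lemma \ref{lem:dwave} gives a homogeneous solution $Z$ that goes from rest to $-(W,\partial_tW)(T)$ and is $O(h^2)$ in $B$. Since $\Pi_hy=y+O(h^2)$, the function $V+Z$ equals $y+O(h^2)$ in $B$. It has source $\Pi_h\Lop y$, and Cauchy data $\Pi_h(y,\partial_ty)$ at both $t=0$ and $t=T$.

\emph{Step 2.} By the margin condition and Lemma \ref{lem:filter}, the differences
\[
f_h-\Pi_h\Lop y,\qquad Y_h^0-\Pi_h(y,\partial_ty)(0),\qquad Y_h^T-\Pi_h(y,\partial_ty)(T)
\]
are $O(e^{-c/h})$ where $d>-\rho/2$. For example, $f-\Lop y$ vanishes on the ball of radius $\rho/2$ about such a point. The same lemma shows that the bound persists if an analytic datum is left unfiltered.

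Multiply the three differences by a smooth cutoff equal to $1$ on $\{d\ge-\rho/4\}$ and to $0$ on $\{d\le-\rho/2\}$. Call the results $F,G^0,G^T$. Solve $\Lop_h\tilde V=F$ on $\mathcal G_h$ with initial data $G^0$. By \eqref{eq:dft} and Duhamel's formula, the Fourier amplitudes of $\tilde V$, $\partial_t\tilde V$ and $G^T$ are $O(h^{-1}e^{-c/h})$. Lemma \ref{lem:dwave} gives a homogeneous solution $\tilde Z$ going from rest to $G^T-(\tilde V,\partial_t\tilde V)(T)$. In $B$,
\[
|\tilde V|+|\tilde Z|\le Ch^{-n-2}\exp\Big(\frac K{h\sqrt T}-\frac ch\Big)=O(h^2).
\]

\emph{Step 3.} Where $d\ge-\rho/4$, the function $U_h=V+Z+\tilde V+\tilde Z$ has exactly the prescribed source and Cauchy data, and equals $y+O(h^2)$. It is smooth in $t$ at every node, so it satisfies the transmission condition for any adapted meshes. Lemma \ref{lem:root} completes the proof.
\end{proof}

\begin{corollary}\label{cor:wave}
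In the setting of Theorem \ref{th:wave}(2), let $Y^0=(\psi_0,0)+G^0$ and $Y^T=(\psi_1,0)+G^T$. For every $T\ge\max(T_0,T_*(n,\rho))$, there are exact discrete shape controls for the filtered data which converge at the rate $h^2$ to an exact continuous shape control.

Suppose moreover that $f$ is real analytic near $\overline B$, and that $Y^0,Y^T$ are real analytic near the closures of the initial and final domains. Then the same conclusion holds for the sampled data, for all sufficiently large $T$.
\end{corollary}

\begin{proof}
Neither the margin nor the two end domains depend on $T$, so Theorem \ref{th:dwave} applies. In the analytic case we first decrease $\rho$ until the data are $\rho$-analytic.
\end{proof}

\subsubsection{Obstructions to convergence}

The next two results use only the interior equation. They hold whatever is done at the boundary.

\medskip\noindent\textbf{(i). Sampled targets must be analytic}

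\begin{theorem}\label{th:nec}
Let $\omega$ be open, $T>0$, $f\in\D_T$ and $Y^0,Y^T\in\D^2$. Assume that $f$ and $Y^0$ are $\rho$-analytic on $\omega$ for some $\rho>0$. Suppose that, for every small $h$ and every translate $\mathcal G_h$ of $h\Z^n$, some function $u$ satisfies at the nodes of $\omega$
\[
\Lop_hu=f,\qquad(u,\partial_tu)(0)=Y^0,\qquad(u,\partial_tu)(T)=Y^T,\qquad|u|\le Ch^{-p},
\]
with $C$ and $p$ fixed. Then $Y^T$ is real analytic in $\omega$.
\end{theorem}

We use the characterization of analyticity by the FBI transform \cite{Sj}. For $v\in\D$ and $\theta_0\ne0$, the point $(x_0,\theta_0)$ lies outside the analytic wave front set of $v$ if and only if
\[
\int v(x)\,e^{-i\theta\cdot(x-z)/h-|x-z|^2/(2h)}\,dx=O(e^{-c/h})
\]
for some $c>0$, uniformly for $(z,\theta)$ near $(x_0,\theta_0)$. This set is conic in $\theta$, and $v$ is analytic near $x_0$ if it has no point above $x_0$. Slow Gaussian wave packets are a familiar obstruction to uniform observability \cite{MZ}. The point here is that, through aliasing, they detect every direction.

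\begin{proof}
Fix a ball $B(x_0,5r)\subset\omega$. We may assume $\rho\le2r$. Let $\Theta=\pi\Z^n\setminus2\pi\Z^n$ and $\nu(\xi)^2=4\sum_j\sin^2(\xi_j/2)$. The function $\nu$ is periodic and holomorphic near $\Theta$, and $\nabla\nu=0$ on $\Theta$. Choose $\eta\le1/2$ such that $|\nabla\nu|\le r/(4T)$ within complex distance $3\eta$ of $\Theta$.

\emph{Step 1: stationary wave packets.} Let $|z-x_0|<r$ and $\operatorname{dist}(\theta,\Theta)<\eta$. Put
\[
V(t,x)=(2\pi h)^{-n/2}\int_{\R^n}e^{i\xi\cdot(x-z)/h}\,e^{-(\xi-\theta)^2/(2h)}\,H(t,\xi)\,d\xi,
\]
where $H$ is $\cos((t-T)\nu/h)$ or $h\sin((t-T)\nu/h)/\nu$. Then $\Lop_hV=0$. The Cauchy data at $T$ are $(g,0)$ or $(0,g)$, with $g=e^{i\theta\cdot(x-z)/h-|x-z|^2/(2h)}$.

The integrand is entire in $\xi$. Shift the contour by $i\eps(x-z)/|x-z|$, with $\eps\le\min(\eta,r/2)$. Where $|\operatorname{Re}\xi-\theta|\le\eta$, we have $T|\operatorname{Im}\nu|\le\eps r/4$. Elsewhere, $\nu^2$ is within $C\eps$ of $[0,\infty)$, so $T|\operatorname{Im}\nu|\le CT\sqrt\eps\le\eta^2/4$ if $\eps$ is small. In the second region this loss is absorbed by half of the Gaussian exponent. Therefore
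\begin{equation}\label{eq:packet}
|V|+h|\partial_tV|\le C\exp\big(-\eps(|x-z|-r/2)/h\big).
\end{equation}
Without shifting the contour, we also see that the left side is bounded.

\emph{Step 2: duality.} Take $\chi\in C_c^\infty(B(x_0,4r))$ equal to $1$ on $B(x_0,3r)$. Summation by parts gives
\[
\frac d{dt}\,h^n\sum_{\mathcal G_h}\chi\,(V\partial_tu-u\,\partial_tV)=h^n\sum_{\mathcal G_h}\chi fV+h^n\sum_{\mathcal G_h}u\,[\Delta_h,\chi]V .
\]
The last term is exponentially small by \eqref{eq:packet}. After integration in time, the other terms involve only the data. Averaging over the translates of the grid turns the sums into integrals. Writing $Y^0=(y^0,y^1)$ and $Y^T=(v^0,v^1)$, we get
\[
\int\chi\,(v^1V-v^0\partial_tV)(T)\,dx=\int\chi\,(y^1V-y^0\partial_tV)(0)\,dx+\iint\chi fV\,dx\,dt+O(e^{-c/h}).
\]
Let $a$ be one of $y^0$, $y^1$, $f(t)$. By Lemma \ref{lem:filter} and \eqref{eq:packet}, we may replace $\chi a$ by $\Pi_ha$ on the right, with an exponentially small error. Only the values $|\xi|\le1$ then contribute to the integrals, and for these $|\xi-\theta|\ge1$. So the right side is exponentially small. The two choices of $H$ give $\int\chi v^jg\,dx=O(e^{-c/h})$ for $j=0,1$, uniformly in $z$ and $\theta$.

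\emph{Step 3: all directions occur.} As $\Theta=-\Theta$, the analytic wave front set of $\chi v^j$ contains no point $(x_0,\theta)$ with $\operatorname{dist}(\theta,\Theta)<\eta$. Consider any half-line from the origin. The closure of its image in $\R^n/2\pi\Z^n$ is a torus of positive dimension. It therefore contains an element of order two, that is, the image of a point of $\Theta$. So the half-line passes within $\eta$ of $\Theta$. The wave front set, being conic, is empty above $x_0$.
\end{proof}

\noindent\textbf{(ii). Exact discrete controls need extra time}

Let $n=1$ and $e/\pi<\ell<b<1$. On $B$, take $f=2$ and $\psi=b^2-x^2$, the equilibrium of $(-b,b)$. Near $[-b,b]$, let
\[
Y^0=\big(\psi+\eps\cos(\pi x/(2\ell)),\,0\big),\qquad Y^T=(\psi,0).
\]
These data are analytic. For any $T>2$ and small $\eps>0$, Theorem \ref{th:wave}(1) joins them by a regular trajectory. Note that $2\pi\ell/e>2$.

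\begin{proposition}\label{prop:time}
Let $h=\ell/N$. Suppose that, for all large $N$, a function $u$ on $[0,T]\times(h\Z\cap[-\ell,\ell])$ solves $\Lop_hu=f$ at the interior nodes and joins the samples of $Y^0$ to those of $Y^T$. If $u$ is bounded independently of $N$, then $T\ge2\pi\ell/e$.
\end{proposition}

\begin{proof}
The function $z=u-\psi$ solves the homogeneous equation. For $1\le l\le N$, put $\theta_l=(2l-1)\pi/(2N)$, $\tau_l=(2/h)\sin(\theta_l/2)$ and $c_l=h\sum_{|j|<N}z(\cdot,jh)\cos(j\theta_l)$. With $g=z(\cdot,\ell)+z(\cdot,-\ell)$, we have
\[
c_l''+\tau_l^2c_l=\pm h^{-1}(\sin\theta_l)\,g .
\]
All the Cauchy data of the $c_l$ at $0$ and $T$ vanish, except $c_1(0)=\eps\ell$. Hence the entire function $G(\tau)=\int_0^Tg(t)e^{-i\tau(t-T/2)}dt$ satisfies
\[
G(\pm\tau_l)=0\quad(l\ge2),\qquad|G(\tau_1)|\ge\eps\ell,\qquad|G(\tau)|\le Ce^{T|\operatorname{Im}\tau|/2}.
\]
Jensen's formula on the disc with centre $\tau_1$ and radius $R=e/h$ yields
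\[
\sum_{l=2}^N\log\frac{R^2}{\tau_l^2-\tau_1^2}\le\frac{TR}\pi+O(1).
\]
The numbers $\cos\theta_l$ are the roots of the $N$th Chebyshev polynomial of the first kind. Evaluating it at $1$ gives $\prod_l\tau_l^2=2h^{-2N}$. The left side is thus at least $2N-O(\log N)$, while $TR/\pi=TeN/(\pi\ell)$. Let $N\to\infty$.
\end{proof}

\section*{Conclusion}

Once nodes may enter and leave the mesh, the ordinary finite difference scheme has exact shape controls that converge at second order along regular trajectories. For the heat equation this holds in any time. For the wave equation we needed a margin, a long time, and filtered or analytic data. Theorem \ref{th:nec} and Proposition \ref{prop:time} show that restrictions on the data and on the time cannot be avoided.

Several questions remain. We have not treated corners, motions of only part of the boundary, or vanishing normal derivatives, so the rectangle with one moving side in \cite{T} is not itself covered. Our controls are not selected by minimizing a norm. Stability for arbitrary adapted discrete motions was proved only for the heat equation with the linear closure, although the convergence theorems do not use it. Finally, the optimal value of $T_*$ is unknown.

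\end{document}
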